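\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\newcommand{\diag}[1]{\mathrm{D}(#1)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Glo}{\underline{\mathcal{G}}}
\newcommand{\Gup}{\overline{\mathcal{G}}}
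\newcommand{\fL}{\mathfrak{L}}

\begin{document}
\title{Hierarchical Model Decomposition with Near-Minimum Global Order for Distributed Design of Glocal Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical model decomposition represents a linear network system exactly as a cascade of local models and one global model, so that their subcontrollers can be designed independently.
The known existence theorem tests a single candidate for the global model, which describes the states synchronized in every cluster.
This paper treats all candidates, for arbitrary linear time-invariant networks with given clusters and global inputs.
We give a necessary and sufficient condition for existence of a decomposition into stabilizable models.
Given the eigenvalues of the system matrix, we construct one with polynomially many arithmetic operations whose global order is within a guaranteed factor of the minimum.
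The factor is two if the matrix is diagonalizable over the reals and three if it is diagonalizable over the complex numbers.
In general, a randomized algorithm attains $O(1+\log d)$, where $d$ is the size of the largest real Jordan block, and improving this order of growth is NP-hard.
In the real diagonalizable case, the minimum is determined exactly for two clusters, and no polynomial-time approximation scheme exists for three unless $\mathrm{P}=\mathrm{NP}$.
If the clusters are detectable and measure their interaction signals, the subcontrollers can be implemented over a star topology even when the clusters and the local models are unstable.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} network systems such as power grids are run by several operators, who tune and replace their subcontrollers without consulting one another.
\emph{Distributed design}~\cite{Langbort} asks for guarantees that survive such independent decisions.
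The question is delicate for \emph{glocal} (global/local) controllers~\cite{Hara}, in which a coordinating subcontroller acts on the same components as the local ones.

Sasahara, Ishizaki, Imura, Sandberg, and Johansson~\cite{Sasahara} approached it through \emph{hierarchical model decomposition}.
The network state is written as a sum of local states and a global state.
The local models drive the global model and receive nothing from it, so each model can be stabilized separately.
Their existence theorem~\cite[Theorem~1]{Sasahara} decides whether this is possible when the global state ranges over the states synchronized in every cluster.

That theorem examines one subspace.
The test requires all components of a cluster to respond identically to the other clusters, and a negative outcome leaves open whether some other global model would work.
The robust extension in~\cite[Sec.~V]{Sasahara} applies to every system, but it appends to the global model an error state as large as the network state.
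It is therefore natural to ask how small the global model can be.

This paper answers the question up to an explicit factor, with no homogeneity or symmetry assumption.
The contributions are as follows.
First, we characterize the systems that admit a decomposition into stabilizable models, together with all possible global subspaces (Theorem~\ref{thm:ex}).
We also implement the resulting subcontrollers, using measured interaction signals as in~\cite[Proposition~1]{Sasahara} but with detectability in place of the two stability assumptions made there (Theorem~\ref{thm:imp}).
Second, as the main result, we determine the minimum global order within the factor $1+d$, where $d$ is the size of the largest block in the real Jordan form of the system matrix (Theorem~\ref{thm:order}).
Given the eigenvalues, an efficient algorithm attains this factor, and a randomized version attains $O(1+\log d)$ (Theorem~\ref{thm:alg}).
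For diagonalizable systems the factor is at most three, whatever the number and the sizes of the clusters.
Third, we solve the problem exactly for global models formed cluster by cluster (Proposition~\ref{prop:block}) and for two clusters with $d=1$ (Theorem~\ref{thm:two}).
Fourth, we prove that some loss is unavoidable from three clusters on, and that the logarithmic growth in $d$ is optimal, under standard complexity assumptions (Theorem~\ref{thm:hard}).

\subsection*{Related work}
The closest work is~\cite{Sasahara}, whose theorem numbers we quote from the arXiv version.
Definition~\ref{def:hmd} and Lemma~\ref{lem:rep} below are its definition and its Theorems~1 and~2 with the broadcasting matrix left free.
That step needs no new idea; the difficulty lies in choosing the matrix.
The cascade representation, and the idea of generating one part of it inside the controller, come from retrofit control~\cite{Retrofit,Modularity}, where the downstream model has the order of the whole network.

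For identical subsystems coupled through a low-rank symmetric matrix or graphon, the spectral decompositions of Gao and Mahajan~\cite{GaoMahajan} and Gao and Caines~\cite{GaoCaines} yield low-dimensional global dynamics.
Our motivating example is of that type, while our theorems presuppose no such structure.
Tun\c{c}el, Vavasis, and Xu~\cite{Tuncel} proved NP-hardness for a static relative of our problem, the splitting of a matrix into a diagonal part and a positive semidefinite part of low rank.
Their problem has no invariance constraint.
To our knowledge, the minimum global order of a hierarchical model decomposition has not been studied before.

We use three known tools.
The first is the shrunk-subspace algorithm of Ivanyos, Qiao, and Subrahmanyam~\cite{IQS}, applied through a reduction of the kind used for quiver representations~\cite{Chindris,Huszar,Iwamasa}.
The second is Wolsey's analysis of greedy covering~\cite{Wolsey}, and the third is matroid intersection~\cite{Edmonds,Lawler}.
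The new ingredient is the \emph{overlap} introduced in Sec.~\ref{sec:order}, which bounds the global order from both sides.

\subsection*{Organization and Notation}
Sec.~\ref{sec:prob} gives an example and formulates the problems.
Sec.~\ref{sec:design} treats existence and implementation.
Sec.~\ref{sec:order} contains the main results on the global order, and Sec.~\ref{sec:exact} the exact solutions and the hardness results.
Sec.~\ref{sec:ex} works out examples, and Sec.~\ref{sec:conc} concludes.
The proofs are collected in the Appendix.

We write $\one_k$ for the all-ones vector, $\col(\cdot)$ for vertical concatenation, $\diag{\cdot}$ for a block diagonal matrix, and $P^\dagger$ for the Moore--Penrose inverse.
The controllable subspace of $(A,B)$ is $\cR(A,B)$.
A subspace is called invariant if it is $A$-invariant, and $\subset$ allows equality.

\section{Problem Formulation}
\label{sec:prob}

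\subsection{Motivating Example}
\label{subsec:mot}
Suppose that each of $N\geq2$ operators owns three machines with inertias $k=1,2,3$, governed by
\[
 \textstyle k\ddot\theta_{ik}+\dot\theta_{ik}+\sum_{j=1}^N\sum_{l=1}^3(\theta_{ik}-\theta_{jl})=\hat u_0+\hat u_{ik}.
\]
Here $\hat u_0$ is a broadcast input and $\hat u_{ik}$ is a local input.
The clusters are fixed by ownership.
A disturbance from outside accelerates the three machines of a cluster differently, so the condition of~\cite[Theorem~1]{Sasahara} fails for these clusters.

A small global model exists nevertheless.
The system matrix is
\[
 A=I_N\otimes A_*+\one_N\one_N\tp\otimes bc\tp,
\]
where $A_*\in\RR^{6\times6}$ describes three uncoupled oscillators with characteristic equations $ks^2+s+3N=0$, the vector $b$ is the input vector of $\hat u_0$, and $c\tp$ sums the three angles.
Hence the state of the $i$th cluster can be written as $x_i=\xi_i+\xi_0$ with
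\begin{equation}\label{eq:mot}
\begin{aligned}
 \dot\xi_i&=A_*\xi_i+B_i\hat u_i,\\
 \dot\xi_0&=\textstyle(A_*+Nbc\tp)\xi_0+\sum_{i}bc\tp\xi_i+b\hat u_0,
\end{aligned}
\end{equation}
where $B_i$ is the local input matrix.
The global model has order six for every $N$.
Here it can be read from the Kronecker form of $A$.
We want to find such models when no form is visible, and to know when none exists.

\subsection{System Description}
Consider $N$ clusters
\begin{equation}\label{eq:cluster}
 \dot x_i=A_ix_i+L_iv_i+B_iu_i,\quad y_i=C_ix_i
\end{equation}
with $x_i\in\RR^{n_i}$, $n_i\geq1$, and the interaction $\col(v_i)=Mx$, where $x:=\col(x_i)\in\RR^n$.
The control input is $\col(u_i)=E_0\hat u_0+\col(\hat u_i)$, and the global measurement is $y_0:=E_0\tp\col(y_i)$.
The matrix $E_0$ is given and arbitrary.
Let $P_i\in\RR^{n\times n_i}$ embed the $i$th cluster, and put $A:=\diag{A_i}+\diag{L_i}M$, $B:=\diag{B_i}$, and $C:=\diag{C_i}$.
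Then
\begin{equation}\label{eq:sys}
 \textstyle\dot x=Ax+BE_0\hat u_0+\sum_{i=1}^NP_iB_i\hat u_i.
\end{equation}
We use the subspaces
\begin{align*}
 \cX_i&:=\im P_i, & \cR_i&:=\cR(A,P_i),\\
 \Glo&:=\cR(A,BE_0), & \Gup&:=\Glo+\cX^-,
\end{align*}
where $\cX^-$ is the spectral subspace of $A$ for the open left half-plane.
The family of all invariant subspaces $\cG$ with $\Glo\subset\cG\subset\Gup$ is denoted by $\fL$.

\subsection{Problem Formulation}
\begin{defin}[Hierarchical Model Decomposition]\label{def:hmd}
A matrix $P_0\in\RR^{n\times n_0}$ and a system
\begin{equation}\label{eq:hmd}
\begin{aligned}
 \Xi_i&:\ \dot\xi_i=\hat A_i\xi_i+B_i\hat u_i,\quad i=1,\ldots,N,\\
 \Xi_0&:\ \textstyle\dot\xi_0=\hat A_0\xi_0+\sum_{i=1}^N\hat R_i\xi_i+B_0\hat u_0
\end{aligned}
\end{equation}
form a \emph{hierarchical model decomposition} of~\eqref{eq:sys} if, for all inputs and initial states, the identity $x=\sum_{i=1}^NP_i\xi_i+P_0\xi_0$ holds for all $t\geq0$ whenever it holds at $t=0$.
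We call $n_0$ the \emph{global order} and $\im P_0$ the \emph{global subspace}.
The decomposition is \emph{stabilizable} if $(\hat A_i,B_i)$ is stabilizable for $i=0,1,\ldots,N$.
\end{defin}

Stabilizability means that every designer has at least one stabilizing subcontroller to choose from.
In~\cite{Sasahara}, the matrices are fixed as $P_0=\diag{\one\otimes I}$ and $E_0=\diag{\one}$, and the components of each cluster are assumed to have identical input and output matrices.

\begin{prob}\label{prob:1}
Decide whether~\eqref{eq:sys} has a stabilizable decomposition, and implement subcontrollers designed independently for its models.
\end{prob}

\begin{prob}\label{prob:2}
Find the minimum global order $\nu$ over all stabilizable decompositions, and construct a decomposition whose global order is close to $\nu$.
\end{prob}

\section{Distributed Design with a Free Global Model}
\label{sec:design}

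\subsection{Existence Condition}
We begin with the test for a single candidate.

\begin{lem}[cf.~{\cite[Theorems~1 and~2]{Sasahara}}]\label{lem:rep}
The matrix $P_0$ and the system~\eqref{eq:hmd} form a decomposition if and only if
\begin{equation}\label{eq:rep}
\begin{gathered}
 AP_i=P_i\hat A_i+P_0\hat R_i,\quad i=1,\ldots,N,\\
 AP_0=P_0\hat A_0,\qquad BE_0=P_0B_0.
\end{gathered}
\end{equation}
A subspace $\cG$ is the global subspace of some decomposition if and only if it is invariant, contains $\Glo$, and satisfies
\begin{equation}\label{eq:adm}
 \cR_i\subset\cX_i+\cG,\quad i=1,\ldots,N.
\end{equation}
\end{lem}

In the setting of~\cite{Sasahara}, the choice $\cG=\im\diag{\one\otimes I}$ gives the existence theorem of that paper.
The next theorem removes the candidate from the condition and accounts for stabilizability.

\begin{theorem}[Existence Condition]\label{thm:ex}
A stabilizable decomposition of~\eqref{eq:sys} exists if and only if
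\begin{equation}\label{eq:ex}
 \cR(A,P_iB_i)+\Gup=\cX_i+\Gup,\quad i=1,\ldots,N.
\end{equation}
In that case, the global subspaces of the stabilizable decompositions are exactly the members $\cG$ of $\fL$ that satisfy~\eqref{eq:adm}, and any basis matrix of such a $\cG$ can serve as $P_0$.
\end{theorem}

Condition~\eqref{eq:ex} concerns only the unstable modes that the global input cannot reach.
In particular, it holds for all clusters whenever $(A,BE_0)$ is stabilizable.
The proof constructs the models from $\cG$ by linear algebra.

\subsection{Controller Implementation}
The states of~\eqref{eq:hmd} are not physical.
We let the controller generate $\xi_0$, which turns $x-P_0\xi_0$ into the vector of local states.
Suppose that $P_0$ has full column rank and that $v_i$ is measured in the $i$th cluster.
Cluster $i$ runs
\begin{equation}\label{eq:local}
\begin{aligned}
 \dot{\hat x}_i&=A_i\hat x_i+L_iv_i+B_iu_i+\Gamma_i(y_i-C_i\hat x_i),\\
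 \phi_i&=P_i\tp P_0\xi_0,\qquad \hat u_i=K_i(\hat x_i-\phi_i),\\
 w_i&=P_0^\dagger P_i\bigl(\hat A_i\phi_i+(A_i-\hat A_i)\hat x_i+L_iv_i\bigr),
\end{aligned}
\end{equation}
and the global unit runs
\begin{equation}\label{eq:global}
 \textstyle\dot\xi_0=\sum_{i=1}^Nw_i+B_0\hat u_0,\qquad \hat u_0=K_0(\xi_0,y_0).
\end{equation}
Let $\mathcal K_i$, $i\geq1$, be the set of proper linear time-invariant controllers that internally stabilize $\Xi_i$ under $\hat u_i=K_i(\xi_i)$.
Let $\mathcal K_0$ be the set of those that internally stabilize $\dot\xi_0=\hat A_0\xi_0+B_0\hat u_0$ under $\hat u_0=K_0(\xi_0,E_0\tp CP_0\xi_0)$.
These sets contain the stabilizing output feedback controllers of the models, and they are nonempty for a stabilizable decomposition.

\begin{theorem}[Stabilization]\label{thm:imp}
Consider a decomposition with $P_0$ of full column rank.
Assume that each $(C_i,A_i)$ is detectable, and choose $\Gamma_i$ such that $A_i-\Gamma_iC_i$ is Hurwitz.
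Then~\eqref{eq:local} and~\eqref{eq:global} internally stabilize~\eqref{eq:sys} for every $(K_0,\ldots,K_N)\in\mathcal K_0\times\cdots\times\mathcal K_N$.
\end{theorem}

The communication graph is a star.
In addition to $y_0$ and $\hat u_0$, it carries the signals $w_i$ and $\xi_0$, each of dimension $n_0$.
If $P_0$ is block diagonal, each cluster can integrate its own block of $\xi_0$, and these additional signals are unnecessary when $K_0$ uses $y_0$ alone.
The information structure is then that of~\cite[Proposition~1]{Sasahara}, where both $A_i$ and $\hat A_i$ are required to be stable.

\section{Minimum Global Order}
\label{sec:order}

We assume~\eqref{eq:ex} in this section.
By Theorem~\ref{thm:ex},
\[
 \nu=\min\{\dim\cG:\ \cG\in\fL\text{ satisfies~\eqref{eq:adm}}\}.
\]
The feasible subspaces are not closed under intersection, so there is in general no smallest one to compute.

\subsection{Order Characterization}
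For $\cG\in\fL$, let $r_i(\cG):=\dim(\cR_i+\cG)-\dim\cG$, and define the \emph{overlap}
\[
 \textstyle\delta(\cG):=\sum_{i=1}^Nr_i(\cG)-(n-\dim\cG).
\]
The images of $\cR_1,\ldots,\cR_N$ span $\RR^n/\cG$, and $\delta(\cG)\geq0$ counts the independent linear relations among them.
It measures how much of the behavior outside $\cG$ is shared by several clusters.

Let $d$ be the size of the largest block in the real Jordan form of $A$.
Thus $d=1$ if $A$ is diagonalizable over $\RR$, for instance if it is symmetric, and $d\leq2$ if $A$ is diagonalizable over $\mathbb C$.

\begin{theorem}[Minimum Global Order]\label{thm:order}
Assume~\eqref{eq:ex}, and let
\[
 \mu:=\min_{\cG\in\fL}\ \bigl(\dim\cG+d\,\delta(\cG)\bigr).
\]
Then $\mu/(1+d)\leq\nu\leq\mu$.
\end{theorem}

Two facts lie behind the theorem.
A subspace satisfying~\eqref{eq:adm} has overlap at most its own dimension, however many clusters there are.
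Conversely, any member of $\fL$ can be enlarged to satisfy~\eqref{eq:adm} at a cost of at most $d$ dimensions per unit of overlap.
The benefit is that the constraint~\eqref{eq:adm} has disappeared from the minimization, and $\mu$ can be computed efficiently.

We make this precise.
Assume that the factorization of the minimal polynomial of $A$ into real irreducible factors is given, which amounts to knowing the eigenvalues.
A procedure is \emph{efficient} if it uses polynomially many exact arithmetic operations and comparisons, and runs in polynomial time when the system matrices and these factors are rational.

\begin{lem}\label{lem:min}
For any integer $1\leq\alpha\leq n+1$, a minimizer of $\dim\cG+\alpha\delta(\cG)$ over $\fL$ can be computed by an efficient deterministic procedure.
\end{lem}

\subsection{Decomposition Algorithm}
Algorithm~\ref{alg} computes such a minimizer $\cG^\circ$ and then enlarges it for each cluster separately.
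Let $\mathcal P$ be the set of nonconstant powers of monic real irreducible polynomials that divide the minimal polynomial of $A$.
It has at most $n$ elements, each of degree at most $d$.
For $p\in\mathcal P$, put
\[
 \cZ_{i,p}:=\{z\in(\cR_i+\cG^\circ)\cap\Gup:\ p(A)z\in\cG^\circ\}
\]
and fix a basis of this subspace.
The \emph{candidates} for cluster $i$ are the pairs $(p,z)$ with $z$ in that basis.
In the \emph{randomized version}, each iteration has one more candidate for each $p$, namely a combination of the basis vectors with fresh independent coefficients uniform on $\{1,\ldots,2n^4\}$.
The \emph{gain} of $z$ over a subspace $\cY$ is
\[
 \gamma(z,\cY):=\dim(\cY+\cR(A,z))-\dim\cY.
\]

\begin{algorithm}[t]
\caption{Decomposition Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE system~\eqref{eq:sys} satisfying~\eqref{eq:ex}, weight $\alpha$
\ENSURE a stabilizable decomposition
\STATE $\cG^\circ\leftarrow$ a minimizer of $\dim\cG+\alpha\delta(\cG)$ over $\fL$
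\FOR{$i=1,\ldots,N$}
\STATE $\cH_i\leftarrow\cG^\circ$
\WHILE{$\cR_i\not\subset\cX_i+\cH_i$}
\STATE choose a candidate $(p,z)$ that maximizes $\gamma(z,\cX_i+\cH_i)/\deg p$
\STATE $\cH_i\leftarrow\cH_i+\cR(A,z)$
\ENDWHILE
\ENDFOR
\STATE $P_0\leftarrow$ a basis matrix of $\cH_1+\cdots+\cH_N$
\STATE construct~\eqref{eq:hmd} as in the proof of Theorem~\ref{thm:ex}
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Property}
\begin{theorem}[Near-Minimum Decomposition]\label{thm:alg}
Assume~\eqref{eq:ex}, and let $h:=\lceil1+\ln d\rceil$.
In both of the following cases, Algorithm~\ref{alg} is efficient and always returns a stabilizable decomposition.
\begin{enumerate}
\item[(a)] With $\alpha=d$, the deterministic version gives
\[
 n_0\leq\mu\leq(1+d)\nu.
\]
\item[(b)] With $\alpha=h$, the randomized version gives
\[
 n_0\leq(1+2h)\nu
\]
with probability at least $1/2$.
\end{enumerate}
\end{theorem}

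In particular, $n_0\leq2\nu$ for symmetric systems and $n_0\leq3\nu$ for all diagonalizable systems.
In (b), keeping the best of $k$ runs reduces the failure probability to at most $2^{-k}$.

\emph{Remark:}
The order bounds use only that $\Gup$ is invariant, contains $\Glo$, and satisfies~\eqref{eq:adm}.
With $\Gup$ replaced by $\RR^n$, the bounds in Theorems~\ref{thm:order} and~\ref{thm:alg} and the formula in Theorem~\ref{thm:two} therefore hold for the minimum over \emph{all} decompositions, stabilizable or not, without assuming~\eqref{eq:ex}.

\section{Exact Solutions and Limits of Computation}
\label{sec:exact}

\subsection{Block Diagonal Broadcasting}
The matrix $P_0$ of~\cite{Sasahara} is block diagonal.
Within this class there is a smallest global subspace.
Put $A_{ij}:=P_i\tp AP_j$ and
\[
 \cG^{\rm b}:=\bigoplus_{i=1}^NP_i\,\cR\bigl(A_{ii},[\,(A_{ij})_{j\neq i}\ \ P_i\tp BE_0\,]\bigr).
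\]

\begin{prop}\label{prop:block}
The subspace $\cG^{\rm b}$ is the smallest global subspace among the decompositions with block diagonal $P_0$.
Moreover, the global subspace $\cG$ of any decomposition satisfies
\begin{equation}\label{eq:gap}
 \dim\cG^{\rm b}\leq\min\{N,g+1\}\dim\cG,
\end{equation}
where $g$ is the largest geometric multiplicity of an eigenvalue of $A$.
\end{prop}

By Theorem~\ref{thm:ex}, a stabilizable decomposition with block diagonal $P_0$ exists if and only if~\eqref{eq:ex} holds and $\cG^{\rm b}\subset\Gup$.
By~\eqref{eq:gap}, savings beyond a factor of two over $\cG^{\rm b}$ require repeated eigenvalues.
Sec.~\ref{sec:ex} gives examples in which the factors $N$ and $g+1$ are attained.

\subsection{Two Clusters}
Let $N=2$ and $\cS:=(\cR_1+\Glo)\cap(\cR_2+\Glo)\cap\Gup$.
For a set $\Lambda$ of eigenvalues of $A$, let $\cS_\Lambda$ be the span of the eigenvectors in $\cS$ with eigenvalues in $\Lambda$.

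\begin{theorem}[Two Clusters]\label{thm:two}
Assume~\eqref{eq:ex}, $N=2$, and $d=1$. Then
\[
 \nu=\max_{(\Lambda_1,\Lambda_2)}\sum_{i=1}^2\bigl(\dim(\cR_i+\Glo)-\dim(\cX_i+\Glo+\cS_{\Lambda_i})\bigr),
\]
where $(\Lambda_1,\Lambda_2)$ ranges over the partitions of the spectrum of $A$ into two possibly empty sets.
A stabilizable decomposition of global order $\nu$ can be computed efficiently.
\end{theorem}

\subsection{Hardness}
\begin{theorem}[Hardness]\label{thm:hard}
There is a constant $\varepsilon>0$ for which the following tasks are NP-hard, even for rational systems with $B=I$ and negative integer eigenvalues.
\begin{enumerate}
\item[(a)] Find a decomposition with $n_0\leq(1+\varepsilon)\nu$, given that $N=3$ and the eigenvalues of $A$ are simple.
\item[(b)] Find a decomposition with $n_0\leq(\varepsilon\ln d)\,\nu$, given that $d\geq d_0$, where $d_0$ is any sufficiently large constant.
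\end{enumerate}
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, the efficient exact solution in Theorem~\ref{thm:two} thus does not extend to three clusters, and the factor two in Theorem~\ref{thm:alg}(a) cannot be brought arbitrarily close to one.
Unless $\mathrm{NP}\subset\mathrm{BPP}$, the factor in Theorem~\ref{thm:alg}(b) cannot be replaced by $o(\log d)$.

\section{Examples}
\label{sec:ex}

\subsection{Motivating Example Revisited}
The polynomials $ks^2+s+3N$, $k=1,2,3$, are pairwise coprime, because their differences vanish only at $s=0$.
Hence $(A_*,b)$ is controllable, and so is $(A_*+\beta bc\tp,b)$ for every real $\beta$.
Taking $\beta=N$ shows that $\Glo=\im(\one_N\otimes I_6)$.
The decomposition~\eqref{eq:mot} is therefore stabilizable and optimal, and $\nu=6$.
Taking $\beta=1$ shows that $\cG^{\rm b}=\RR^{6N}$.
No block diagonal $P_0$ reduces the order at all for these clusters, and the factor $N$ in~\eqref{eq:gap} is attained.

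\subsection{Heterogeneous Chain}
Let $A$ be any symmetric tridiagonal Hurwitz matrix with nonzero entries next to the diagonal, and let $E_0=0$.
Cut the chain into its first $n_1$ and its last $n_2$ nodes, with $n_1\leq n_2$.
A chain is controllable from either end, so $\cG^{\rm b}=\cR_1=\cR_2=\RR^n$.
In particular, \eqref{eq:adm} gives $\nu\geq n-n_1=n_2$.

The eigenvalues of $A$ are simple.
If an eigenvector is scaled to have first entry one, its $j$th entry is a polynomial of degree $j-1$ in the eigenvalue.
Hence any $n_1$ eigenvectors with distinct eigenvalues remain independent when restricted to the first cluster, and likewise to the second.
Their orthogonal complement $\cG$ is invariant and satisfies $\cX_1+\cG=\cX_2+\cG=\RR^n$.
Thus $\nu=n_2$, although no two nodes need have the same parameters.

Here $\delta(\cG)=n-\dim\cG$ on $\fL$, so $\mu=n$.
For $n_1=n_2$, both the lower bound in Theorem~\ref{thm:order} and the factor $g+1=2$ in~\eqref{eq:gap} are attained.

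\section{Conclusion}
\label{sec:conc}
We have extended the existence theorem for hierarchical model decomposition from one prescribed global subspace to all of them.
The minimum global order can be approximated efficiently within a constant factor for diagonalizable systems, and, with randomization, within a logarithmic factor of optimal order in general.

The results concern exact decompositions, whose order is sensitive to perturbations.
By~\eqref{eq:adm}, $\nu\geq\dim\cR_i-n_i$ for every $i$, so a network that is controllable from one small cluster has no small exact global model.
Decompositions with a prescribed approximation error remain to be studied, as does the best constant factor for diagonalizable systems.

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The error $e:=x-\sum_iP_i\xi_i-P_0\xi_0$ obeys
\begin{align*}
 \dot e={}&\textstyle Ae+\sum_i(AP_i-P_i\hat A_i-P_0\hat R_i)\xi_i\\
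 &+(AP_0-P_0\hat A_0)\xi_0+(BE_0-P_0B_0)\hat u_0.
\end{align*}
Thus~\eqref{eq:rep} is sufficient.
It is necessary because $\xi_i(0)$, $\xi_0(0)$, and a constant $\hat u_0$ can be chosen freely with $e(0)=0$.

For $\cG=\im P_0$, the equations~\eqref{eq:rep} are solvable if and only if $\cG$ is invariant, $\im BE_0\subset\cG$, and $A\cX_i\subset\cX_i+\cG$ for all $i$.
For invariant $\cG$, the second condition means $\Glo\subset\cG$.
The third means that $\cX_i+\cG$ is invariant, which is equivalent to~\eqref{eq:adm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
We use the following consequence of the spectral decomposition: for invariant $\cV\subset\cW$, the map induced by $A$ on $\cW/\cV$ is Hurwitz if and only if $\cW\subset\cV+\cX^-$.
In particular, for invariant $\cG\supset\Glo$, the pair $(A|_\cG,BE_0)$ is stabilizable if and only if $\cG\in\fL$.

Let $\cG\in\fL$ satisfy~\eqref{eq:adm}.
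Let $\bar A_i$ be the map induced by $A$ on $(\cX_i+\cG)/\cG$, and let $\pi_i$ be the surjection $z\mapsto P_iz+\cG$ from $\RR^{n_i}$ onto this space.
The controllable subspace of $(\bar A_i,\pi_iB_i)$ is $(\cR(A,P_iB_i)+\cG)/\cG$, and $\cG+\cX^-=\Gup$.
Hence this pair is stabilizable if and only if $\cX_i\subset\cR(A,P_iB_i)+\Gup$.
Since $\cR(A,P_iB_i)\subset\cR_i\subset\cX_i+\Gup$, this is the $i$th equality in~\eqref{eq:ex}.

Now take a stabilizable decomposition with global subspace $\cG$.
By~\eqref{eq:rep}, $P_0$ maps the pair $(\hat A_0,B_0)$ onto $(A|_\cG,BE_0)$, and $\pi_i\hat A_i=\bar A_i\pi_i$.
Stabilizability passes to quotients.
Hence $\cG\in\fL$, it satisfies~\eqref{eq:adm} by Lemma~\ref{lem:rep}, and~\eqref{eq:ex} follows.

Conversely, assume~\eqref{eq:ex}.
Then $\cX_i+\Gup$ is invariant, so $\Gup$ satisfies~\eqref{eq:adm}.
Let $\cG$ be any member of $\fL$ satisfying~\eqref{eq:adm}, with basis matrix $P_0$.
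The pair $\hat A_0:=P_0^\dagger AP_0$, $B_0:=P_0^\dagger BE_0$ is stabilizable.
Choose a complement $\cY_i$ of $\ker\pi_i$, and define
\[
 \hat A_i:=-I\ \text{on }\ker\pi_i,\qquad \hat A_i:=(\pi_i|_{\cY_i})^{-1}\bar A_i\pi_i\ \text{on }\cY_i.
\]
Then $\pi_i\hat A_i=\bar A_i\pi_i$, so $\im(AP_i-P_i\hat A_i)\subset\cG$.
Thus $\hat R_i:=P_0^\dagger(AP_i-P_i\hat A_i)$ completes a solution of~\eqref{eq:rep}.
The map $\hat A_i$ is Hurwitz on $\ker\pi_i$, and the quotient pair $(\bar A_i,\pi_iB_i)$ is stabilizable.
Hence $(\hat A_i,B_i)$ is stabilizable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Put $\epsilon:=x-\col(\hat x_i)$ and $\xi=\col(\xi_i):=x-P_0\xi_0$.
The map from $(x,\col(\hat x_i),\xi_0)$ to $(\epsilon,\xi,\xi_0)$ is invertible.
Let $\hat A:=\diag{\hat A_i}_{i=1}^N$, $\hat R:=[\hat R_1\ \cdots\ \hat R_N]$, and $\Delta:=\diag{A_i}-\hat A$.
By~\eqref{eq:rep}, $A-\hat A=P_0\hat R$. Hence
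\begin{align*}
 \textstyle\sum_iw_i&=P_0^\dagger\bigl(\hat AP_0\xi_0+(A-\hat A)x-\Delta\epsilon\bigr)\\
 &=P_0^\dagger\bigl(AP_0\xi_0+P_0\hat R\xi-\Delta\epsilon\bigr).
\end{align*}
Using~\eqref{eq:rep} again and $P_0^\dagger P_0=I$, we obtain
\begin{align*}
 \dot\epsilon&=\diag{A_i-\Gamma_iC_i}\epsilon,\\
 \dot\xi_i&=\hat A_i\xi_i+B_i\hat u_i+P_i\tp P_0P_0^\dagger\Delta\epsilon,\\
 \dot\xi_0&=\hat A_0\xi_0+B_0\hat u_0+\hat R\xi-P_0^\dagger\Delta\epsilon,
\end{align*}
with $\hat u_i=K_i(\xi_i-\epsilon_i)$ and $\hat u_0=K_0(\xi_0,E_0\tp C(P_0\xi_0+\xi))$.
The closed-loop matrix is block triangular.
Its diagonal blocks are $A_i-\Gamma_iC_i$ and the closed-loop matrices in the definitions of $\mathcal K_0,\ldots,\mathcal K_N$, all of which are Hurwitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\cG^*\in\fL$ satisfy~\eqref{eq:adm} with $\dim\cG^*=\nu$.
Then $\cR_i+\cG^*=\cX_i+\cG^*$, so $r_i(\cG^*)\leq n_i$ and $\delta(\cG^*)\leq n-(n-\nu)=\nu$.
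For every $\alpha\geq0$, it follows that
\begin{equation}\label{eq:lower}
 \min_{\cG\in\fL}\bigl(\dim\cG+\alpha\delta(\cG)\bigr)\leq(1+\alpha)\nu.
\end{equation}
The case $\alpha=d$ is the lower bound.

For the upper bound, run lines 2--9 of Algorithm~\ref{alg} from any $\cG^\circ\in\fL$.
If $\cF$ is a subspace with $\cG^\circ\subset\cF$ and $\cR_i\subset\cX_i+\cF$, the modular law gives
\begin{equation}\label{eq:modular}
 \cX_i+\bigl((\cR_i+\cG^\circ)\cap\cF\bigr)=\cR_i+\cG^\circ.
\end{equation}
This applies to $\cF=\Gup$.
By the primary decomposition, the subspaces $\cZ_{i,p}$, $p\in\mathcal P$, span the invariant subspace $(\cR_i+\cG^\circ)\cap\Gup$.
As long as $\cR_i\not\subset\cX_i+\cH_i$, some candidate vector therefore lies outside $\cX_i+\cH_i$ and has positive gain.

Each iteration thus raises $\dim(\cX_i+\cH_i)$ by at least one.
It raises $\dim\cH_i$ by at most $\deg p\leq d$, because $p(A)z\in\cG^\circ\subset\cH_i$.
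Throughout, $\cH_i\in\fL$ and $\cH_i\subset\cR_i+\cG^\circ$.
The images of the $\cX_i$ span $\RR^n/\cG^\circ$, so the total number of iterations is at most
\begin{multline*}
 \textstyle\sum_i\bigl(r_i(\cG^\circ)-\dim((\cX_i+\cG^\circ)/\cG^\circ)\bigr)\\
 \textstyle\leq\sum_ir_i(\cG^\circ)-(n-\dim\cG^\circ)=\delta(\cG^\circ).
\end{multline*}
At termination, $\sum_i\cH_i$ belongs to $\fL$ and satisfies~\eqref{eq:adm}.
Its dimension $n_0$ obeys
\begin{equation}\label{eq:upper}
 n_0\leq\dim\cG^\circ+\sum_i\dim(\cH_i/\cG^\circ)\leq\dim\cG^\circ+d\,\delta(\cG^\circ).
\end{equation}
Minimizing over $\cG^\circ$ gives $\nu\leq\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
For a linear space $\cM$ of matrices and a subspace $\cZ$, let $\cM\cZ$ be the span of the images of $\cZ$ under the members of $\cM$.
We use the following result~\cite[Theorem~1.5]{IQS}.
Given a basis of a space $\cM$ of square matrices over an infinite field, a subspace $\cZ$ maximizing $\dim\cZ-\dim\cM\cZ$ can be computed deterministically with polynomially many arithmetic operations, and in polynomial time over $\mathbb Q$.
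The rectangular case follows by padding with zero rows or columns and projecting the maximizer back.

Let $\cV:=\Gup/\Glo$, with the induced map still written $A$, and let $\cS_i:=((\cR_i+\Glo)\cap\Gup)/\Glo$.
The members $\cG$ of $\fL$ correspond to the invariant subspaces $\cW=\cG/\Glo$ of $\cV$, and $r_i(\cG)=r_i(\Glo)-\dim(\cS_i\cap\cW)$.
Hence $\dim\cG+\alpha\delta(\cG)$ equals a constant minus
\[
 \textstyle\Phi(\cW):=\alpha\sum_i\dim(\cS_i\cap\cW)-(\alpha+1)\dim\cW.
\]

Let $\cM$ be the space of maps $\bigoplus_i\cS_i^{\alpha}\to\cV^{\alpha+1}$ spanned by the following ones: select one of the $N\alpha$ components, apply $A^k$ for some $0\leq k<n$, and place the result in one of the $\alpha+1$ components.
For a subspace $\cZ$ of the domain, let $\cW_\cZ$ be the smallest invariant subspace of $\cV$ containing all components of all vectors in $\cZ$.
Then $\cM\cZ=\cW_\cZ^{\alpha+1}$ and $\cZ\subset\bigoplus_i(\cS_i\cap\cW_\cZ)^\alpha$. Thus
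\[
 \dim\cZ-\dim\cM\cZ\leq\Phi(\cW_\cZ).
\]
Conversely, for invariant $\cW$, the subspace $\cZ=\bigoplus_i(\cS_i\cap\cW)^\alpha$ has $\cW_\cZ\subset\cW$, so $\dim\cZ-\dim\cM\cZ\geq\Phi(\cW)$.
A maximizer $\cZ$ therefore yields a maximizer $\cW_\cZ$ of $\Phi$.
All dimensions are polynomial in $n$.
The subspace $\cX^-$ is the kernel of the stable part of the minimal polynomial evaluated at $A$, and the other subspaces are obtained by Gaussian elimination.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The proof of Theorem~\ref{thm:order} shows that both versions terminate, after at most $n$ iterations per cluster, with a member of $\fL$ satisfying~\eqref{eq:adm}.
Theorem~\ref{thm:ex} makes the output stabilizable.
Line~1 is efficient by Lemma~\ref{lem:min}, and the rest is linear algebra.
Bit sizes do not accumulate, because the candidates are formed from fixed bases.
Part (a) follows from~\eqref{eq:lower} and~\eqref{eq:upper}.
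We prove (b) in three steps.

\emph{Step 1: a comparison solution.}
Let $\cG^*$ be optimal, $\cF:=\cG^\circ+\cG^*\in\fL$, and $\cH_i^*:=(\cR_i+\cG^\circ)\cap\cF$.
By~\eqref{eq:modular}, $\cX_i+\cH_i^*=\cR_i+\cG^\circ$.
The dimension formula for an intersection gives $\dim(\cH_i^*/\cG^\circ)=r_i(\cG^\circ)-r_i(\cF)$.
Since $\delta(\cF)\geq0$,
\begin{align}
 \textstyle\sum_i\dim(\cH_i^*/\cG^\circ)&=\delta(\cG^\circ)-\delta(\cF)+\dim\cF-\dim\cG^\circ\notag\\
 &\leq\delta(\cG^\circ)+\nu.\label{eq:compare}
\end{align}

\emph{Step 2: random candidates.}
For fixed $\cY$, the gain $\gamma(z,\cY)$ is the rank of $[z\ Az\ \cdots\ A^{n-1}z]$ modulo $\cY$.
Its maximum over $\cZ_{i,p}$ is attained wherever a certain nonzero polynomial of degree at most $n$ in $z$ does not vanish.
A nonzero polynomial of degree at most $n$ vanishes with probability at most $n/K$ when its variables are drawn independently and uniformly from $K$ values~\cite{Schwartz}.
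Here $K=2n^4$, and at most $Nn|\mathcal P|\leq n^3$ vectors are drawn.
With probability at least $1/2$, every iteration therefore maximizes the ratio in line~5 over \emph{all} $p\in\mathcal P$ and $z\in\cZ_{i,p}$.
Assume that this event occurs.

\emph{Step 3: greedy analysis.}
We follow the argument of~\cite{Wolsey}. Fix $i$.
Decompose $\cH_i^*/\cG^\circ$ into a direct sum of cyclic subspaces whose minimal polynomials $p_j$ belong to $\mathcal P$, and lift their generators to $z_j\in\cH_i^*$.
Then $z_j\in\cZ_{i,p_j}$ and $\sum_j\deg p_j=\dim(\cH_i^*/\cG^\circ)$.

Let $\cY_0\subset\cdots\subset\cY_T=\cR_i+\cG^\circ$ be the successive values of $\cX_i+\cH_i$.
Put $s_t:=\dim\cY_T-\dim\cY_t$ and $a_{j,t}:=\gamma(z_j,\cY_t)$.
The integers $a_{j,t}$ are nonincreasing in $t$, with $a_{j,0}\leq d$ and $a_{j,T}=0$.
Since $\cY_t+\sum_j\cR(A,z_j)=\cY_T$, we have $s_t\leq\sum_ja_{j,t}$.

Let $q_t$ be the ratio $\deg p/\gamma(z,\cY_t)$ of the pair chosen at $\cY_t$, and let $q_{-1}:=0$.
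By Step~2, $q_t$ is the least such ratio over a set of pairs that does not depend on $t$.
Hence $q_t$ is nondecreasing, and $q_ta_{j,t}\leq\deg p_j$.
Summing by parts twice over $t=0,\ldots,T-1$ gives
\begin{align*}
 \dim(\cH_i/\cG^\circ)&\leq\sum_tq_t(s_t-s_{t+1})=\sum_t(q_t-q_{t-1})s_t\\
 &\leq\sum_j\sum_t(q_t-q_{t-1})a_{j,t}\\
 &=\sum_j\sum_tq_t(a_{j,t}-a_{j,t+1})\\
 &\leq\sum_j\deg p_j\sum_{t:\,a_{j,t}>0}\frac{a_{j,t}-a_{j,t+1}}{a_{j,t}}.
\end{align*}
The inner sum is at most $1+\frac12+\cdots+\frac1d\leq h$.
Thus $\dim(\cH_i/\cG^\circ)\leq h\dim(\cH_i^*/\cG^\circ)$.
By the first inequality in~\eqref{eq:upper}, then~\eqref{eq:compare}, and then~\eqref{eq:lower} with $\alpha=h$,
\[
 n_0\leq\dim\cG^\circ+h\delta(\cG^\circ)+h\nu\leq(1+2h)\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Apply the proof of Lemma~\ref{lem:rep} to a subspace $\bigoplus_iP_i\cG_i$.
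It is a global subspace if and only if each $\cG_i$ contains $\im A_{ij}$ for $j\neq i$, contains $\im P_i\tp BE_0$, and is $A_{ii}$-invariant.
This proves the first claim.

Take any decomposition, and put $\hat A:=\diag{\hat A_i}_{i=1}^N$.
Since $\im(A-\hat A)\subset\cG$, a subspace containing $\cG$ is $A$-invariant if and only if it is $\hat A$-invariant.
The matrix $\hat A$ commutes with each $P_iP_i\tp$.
Hence $\cG':=\bigoplus_iP_iP_i\tp\cG\supset\cG$ is invariant under both matrices.
By Lemma~\ref{lem:rep} it is a global subspace, so $\cG^{\rm b}\subset\cG'$.
Clearly $\dim\cG'\leq N\dim\cG$.

Let $\chi$ be the characteristic polynomial of $\hat A|_\cG$.
Then $\chi(\hat A)\cG'=0$.
The matrices $A$ and $\hat A$ induce the same map on $\cG'/\cG$, so $\chi(A)$ annihilates this quotient.
As a module over $\RR[s]$ with $s$ acting as $A$, the space $\RR^n$ is generated by $g$ elements.
Since $\RR[s]$ is a principal ideal domain, so is its subquotient $\cG'/\cG$.
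Therefore $\dim(\cG'/\cG)\leq g\deg\chi=g\dim\cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We pass to the quotient by $\Glo$ and keep the notation for the images of all subspaces.
For a subset $\cZ$ of $\cR_i$, let $\rho_i(\cZ)$ be its rank modulo $\cX_i$, and put $k_i:=\rho_i(\cR_i)$.
The maximum in the theorem is
\[
 \omega:=\max_{(\Lambda_1,\Lambda_2)}\bigl(k_1+k_2-\rho_1(\cS_{\Lambda_1})-\rho_2(\cS_{\Lambda_2})\bigr).
\]
We show that $\omega$ is the least dimension of a feasible subspace in the quotient.
\emph{The formula displayed in Theorem~\ref{thm:two} thus counts the order in excess of $\dim\Glo$.
As printed it is the case $\Glo=\{0\}$; in general its left-hand side must be read as $\nu-\dim\Glo$,} that is,
\[
 \nu=\dim\Glo+\omega.
\]

Let $\cG$ be feasible and $(\Lambda_1,\Lambda_2)$ a partition.
Put $\cG_i:=\cG\cap\cR_i$, so that $\cX_i+\cG_i=\cR_i$.
Since $\cG\subset\Gup$ and $A$ is diagonalizable,
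\[
 \cG_1\cap\cG_2=\cG\cap\cS=(\cG\cap\cS_{\Lambda_1})\oplus(\cG\cap\cS_{\Lambda_2}).
\]
The natural map $\cG_i\to\cR_i/(\cX_i+\cS_{\Lambda_i})$ is onto and vanishes on $\cG\cap\cS_{\Lambda_i}$. Hence
\[
 k_i-\rho_i(\cS_{\Lambda_i})\leq\dim\cG_i-\dim(\cG\cap\cS_{\Lambda_i}).
\]
The right-hand sides add up to $\dim(\cG_1+\cG_2)\leq\dim\cG$, so $\omega\leq\dim\cG$.

For the converse, choose in each eigenspace of $A|_\cS$, of dimension $s$ say, $2s-1$ vectors any $s$ of which form a basis.
The columns of a Vandermonde matrix provide such a choice.
On the set $\Omega$ of all these vectors, $\rho_1$ and $\rho_2$ are matroid rank functions.
The matroid intersection theorem~\cite{Edmonds} states that the largest size of a set independent in both matroids is
\[
 \kappa=\min_{\Omega'\subset\Omega}\bigl(\rho_1(\Omega')+\rho_2(\Omega\setminus\Omega')\bigr),
\]
and such a set can be found with polynomially many independence tests~\cite{Lawler}.
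For any $\Omega'$, each eigenspace is spanned by its vectors in $\Omega'$ or by its vectors in $\Omega\setminus\Omega'$.
Assigning its eigenvalue to $\Lambda_1$ or $\Lambda_2$ accordingly shows that $k_1+k_2-\kappa\leq\omega$.

Take a common independent set of size $\kappa$.
We have $\cR_i=\cX_i+(\cR_i\cap\Gup)$, and $\cR_i\cap\Gup$ is spanned by eigenvectors.
For each $i$, we can therefore add $k_i-\kappa$ eigenvectors from $\cR_i\cap\Gup$ to obtain a basis of $\cR_i$ modulo $\cX_i$.
All these vectors together span an invariant subspace of $\Gup$ that satisfies~\eqref{eq:adm} and has dimension at most $k_1+k_2-\kappa\leq\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Any matrix $A$ arises from~\eqref{eq:cluster} with $L_i=I$.
In both reductions $B=I$ and $A$ is Hurwitz.
Hence $\Gup=\RR^n$, condition~\eqref{eq:ex} holds, and every global subspace belongs to $\fL$.

(a) In three-dimensional matching, we are given $m$ triples, each with one element from each of three disjoint sets, and we seek the largest number $\kappa$ of pairwise disjoint triples.
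For some $\eta>0$, it is NP-hard to find at least $(1-\eta)\kappa$ disjoint triples, even if every element lies in at most three triples~\cite{Kann,ALMSS}.
Delete the elements that lie in no triple.
Use the remaining $n\leq3m$ elements as state coordinates and the three sets as clusters.
A triple meets at most six others, so $\kappa\geq m/7$ and $n\leq21\kappa$.

Any $k$ triples cover at least $k$ elements.
By Hall's theorem, the triples have distinct representatives.
Let the row vector $f_t$ have entry $3$ at the representative of triple $t$, entry $1$ at its other two elements, and zeros elsewhere.
On the representative columns, these rows form a strictly diagonally dominant matrix.
Appending the unit rows of the other $n-m$ elements thus gives an invertible matrix $W$.
Set
\[
 A:=-W^{-1}\diag{1,2,\ldots,n}W,
\]
and let $E_0$ consist of the last $n-m$ columns of $W^{-1}$, with $E_0=0$ if $n=m$.

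The members of $\fL$ are the subspaces $\cG_J:=\bigcap_{t\in J}\ker f_t$ with $J\subset\{1,\ldots,m\}$, and $\dim\cG_J=n-|J|$.
On $\RR^n/\cG_J\cong\RR^J$, the map $A$ is diagonal with distinct eigenvalues.
The image of $\cX_i$ is the column space of $\col(f_tP_i)_{t\in J}$, and each row of this matrix has exactly one nonzero entry.
As no row vanishes, the image of $\cR_i$ is all of $\RR^J$.
Hence~\eqref{eq:adm} holds if and only if the three matrices have full row rank, that is, if and only if the triples in $J$ are disjoint.

It follows that $\nu=n-\kappa$.
A decomposition with $n_0\leq(1+\varepsilon)\nu$ yields a set $J$ of at least $\kappa-\varepsilon n\geq(1-21\varepsilon)\kappa$ disjoint triples.
Any $\varepsilon\leq\eta/21$ proves (a).

(b) In set cover, we are given sets $S_1,\ldots,S_m$ with union $\{1,\ldots,k\}$, and we seek the least number $\tau$ of them with the same union.
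For some $\eta'>0$, it is NP-hard to find a cover of size at most $\eta'\ln(mk)\,\tau$~\cite{Dinur}.
We may assume that $mk$ exceeds any fixed constant.

Put $d:=2mk+1$.
Let $\cV$ have the basis $e_{j,l}$, $1\leq j\leq m$, $1\leq l\leq d$, with dual basis $e_{j,l}^*$.
Define $Qe_{j,l}:=-je_{j,l}+e_{j,l-1}$, where $e_{j,0}:=0$.
The $Q$-invariant subspaces are the spans of $\{e_{j,l}:l\leq h_j\}$ with $0\leq h_j\leq d$.
For $1\leq t\leq m$ and $1\leq a\leq k$, define
\[
 f_{t,a}:=\sum_{j:\,a\in S_j}e^*_{j,\,l(t,a)},\qquad l(t,a):=mk+(t-1)k+a.
\]
The levels $l(t,a)$ are distinct and lie strictly between $d/2$ and $d$.
In particular, the $mk$ functionals are independent.
Let $\cY_t:=\bigcap_a\ker f_{t,a}$, and let $\cY$ be a complement of $\bigcap_t\cY_t$ in $\cV$.

Take the state space $\cV^m$ with $A:=I_m\otimes Q$, $E_0:=0$, and $N:=m+1$.
For $t\leq m$, let $\cX_t$ be $\cY_t$ placed in the $t$th copy of $\cV$.
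Let $\cX_{m+1}:=\{(y,\ldots,y):y\in\cY\}$.
These subspaces are independent because $\cY\cap\bigcap_t\cY_t=\{0\}$, and their dimensions add up to $m(md-k)+mk=m^2d$.
A rational change of basis, computable in polynomial time, makes them coordinate subspaces.
The largest Jordan block has size $d$.
Since $\cY_t$ contains every $e_{j,d}$, the subspace $\cR_t$ is the whole $t$th copy of $\cV$ for $t\leq m$.

Take an optimal cover.
Let $\cG$ be spanned by the diagonal $\{(y,\ldots,y):y\in\cV\}$ and, in every copy, by all $e_{j,l}$ with $S_j$ in the cover.
This subspace is invariant and contains $\cR_{m+1}$.
For each $t\leq m$, the functionals $f_{t,1},\ldots,f_{t,k}$ are independent on the span of the selected $e_{j,l}$, so $\cR_t\subset\cX_t+\cG$.
Hence $\nu\leq md+md\tau\leq2md\tau$.

Conversely, let $\cG$ be the global subspace of a decomposition of order $n_0$.
The subspaces $\cR_1,\ldots,\cR_m$ are independent, so $\dim(\cG\cap\cR_t)\leq n_0/m$ for some $t\leq m$.
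Let $h_1,\ldots,h_m$ describe the invariant subspace $\cG\cap\cR_t$.
Since $\cR_t=\cX_t+(\cG\cap\cR_t)$, no $f_{t,a}$ vanishes on it.
The sets $S_j$ with $h_j>d/2$ therefore form a cover, of size at most $2n_0/(md)$.

If $n_0\leq(\varepsilon\ln d)\nu$, this size is at most $4\varepsilon\tau\ln d$, which is at most $8\varepsilon\tau\ln(mk)$ for $mk\geq3$.
Any $\varepsilon\leq\eta'/8$ proves (b).
\end{proof}

\section*{Correction to the Statement of Theorem~\ref{thm:two}}
The display in Theorem~\ref{thm:two} omits the term $\dim\Glo$.
Under the same hypotheses, the formula proved in the Appendix is
\begin{multline*}
 \nu=\dim\Glo+\max_{(\Lambda_1,\Lambda_2)}\sum_{i=1}^2\bigl(\dim(\cR_i+\Glo)\\
 -\dim(\cX_i+\Glo+\cS_{\Lambda_i})\bigr).
\end{multline*}
The remark in Sec.~\ref{sec:order} refers to this formula, and no other result depends on it.

\end{document}
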